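# A Short Proof of the Consistency Theorem for Moment Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moment trees let the parameters of a moment model differ across subgroups chosen from the data. We give a short, self-contained proof of the consistency theorem of Asher, Nekipelov, Novosad, and Ryan (2016). The setting is theirs: a compact parameter space, bounded conditional moments with polynomial discrimination, a square-integrable instrument, a uniformly consistent first stage, and continuous population moments that identify the parameter. The leaf must have probability bounded away from zero and lie asymptotically in one homogeneous region. These two requirements are implicit in the original, and examples show that neither can be dropped. The proof consists of a count, one exponential moment, and a compactness argument. It needs no covering numbers, no approximation of rectangles, and no sample splitting.

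Keywords: GMM; Classification Trees; Consistency; Polynomial Discrimination

## 1 Introduction

A researcher who suspects that a parameter varies across a population can let a tree choose the subgroups and then solve a moment equation in each. Both the subgroup and the solution depend on the data, so the ordinary law of large numbers does not justify the result. Theorem 1 of Asher, Nekipelov, Novosad, and Ryan (2016), henceforth ANNR, addresses this problem. It states that the estimate in a leaf with label $k$ converges to the parameter of region $k$.

Their argument compares the estimated leaf with a fixed one. It combines the rectangle approximation of Wager and Walther (2015) with covering numbers, a symmetrization lemma, and Hoeffding's inequality. We know of no other published proof. The shortest alternative we know is the textbook route. One converts polynomial discrimination into covering numbers, carries these through products, and proves a uniform law by symmetrizing and approximating (Pollard, 1984, Lemma II.25 and Theorem II.24). One then adapts the Z-estimator theorem (van der Vaart, 1998, Theorem 5.9) to a criterion that moves with the leaf.

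We replace that chain with a direct count. Once the moment function is rounded to a multiple of $1/n$, all leaves and all parameters together produce only polynomially many vectors of values on a sample. One exponential moment then shows that an approximate sample root is an approximate population root. Compactness of the set of pairs (leaf, parameter) finishes the proof. No result from empirical process theory is invoked.

We keep ANNR's conditions of boundedness, polynomial discrimination, first-stage consistency, continuity, and identification. Their Assumptions 4 and 5, honesty, and balanced splits are not needed for consistency. Their statement does require interpretation, because the printed condition on leaf size is vacuous and labels are never formally matched to regions. We adopt the reading that their proof uses: the leaf has probability bounded below and lies in the region, although we require the inclusion only asymptotically. Without these conditions the statement is false.

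The ingredients have a long history. Comparing the sample with an independent copy and counting patterns is due to Vapnik and Chervonenkis (1971). Treating functions through their graphs is standard (Pollard, 1984), as is discretizing their range. The exponential-moment step is the finite maximal inequality, as in Massart (2000). We apply it to the selected function in the manner of Steinke and Zakynthinou (2020). The compactness step follows the tradition of Wald (1949). Our contribution is an arrangement of these ideas that proves the whole theorem in about a page.

Among related results, Lugosi and Nobel (1996) control data-driven partitions by counting. Athey, Tibshirani, and Wager (2019) prove consistency of forests for moment equations under a convexity assumption that is not made here. Bladt and Lemvig (2026) give elementary proofs for honest regression trees with shrinking leaves.

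We describe the estimator (Section 2) and the model (Section 3), prove consistency and a rate (Section 4), give two extensions (Section 5), and present the counterexamples (Section 6). Section 7 concludes.

## 2 The Estimator

The data are i.i.d. copies of $(Y,X)$, and the tree splits on a subvector $Z$ of $X$ with support $\mathcal Z$. Each coordinate of $Z$ is either atomless or finite-valued. A *box* is the intersection of $\mathcal Z$ with a product of intervals, in the atomless coordinates, and arbitrary subsets, in the finite ones. Every leaf is a box. A tree is $\{\alpha,\kappa\}$-valid if each child keeps a fraction $\alpha$ of its parent's observations and each leaf has at least $\kappa$ of them.

An honest tree is grown on one subsample and fitted on another. Both sizes tend to infinity, and $X_1,\dots,X_n$ denotes the fitting subsample. Given a moment function $\rho$, let
$$m(x;\theta,\eta_0)=E[\rho(Y,\theta)\mid X=x],$$
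and let $m(x;\theta,\widehat\eta)$ be a first-stage estimate of it. With a conformable instrument matrix $w(x)$, the sample moment in a box $L$ is
$$\widehat M_L(\theta,\widehat\eta)=\frac{\sum_{i:Z_i\in L}w(X_i)\,m(X_i;\theta,\widehat\eta)}{\#\{i:Z_i\in L\}},\tag{2.1}$$
with $0/0=0$. A leaf returns a minimizer of $\|\widehat M_L(\cdot,\widehat\eta)\|$ if the minimum is below a threshold $\underline M_n$, and null otherwise. Leaves with nearby estimates share a label.

## 3 Econometric Theory

### 3.1 The moment model

Let $P$ be the law of $X$ and $\mathbb P_n$ the empirical law of $X_1,\dots,X_n$. We write $1_L=\mathbf 1\{z\in L\}$ and $P(L)=P1_L$. When $f$ is random, $Pf$ integrates over its argument only. All estimators are measurable, and $\rho$ and $m$ are jointly measurable. Define
$$g_{L,\theta}(x)=w(x)\,m(x;\theta,\eta_0)\,1_L,\qquad Q(L,\theta)=Pg_{L,\theta}.$$

We number the assumptions as ANNR do and retain only the parts we use. Their mixture model implies the first.

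**ASSUMPTION 1.** *The set $\Theta\subset\mathbb R^p$ is compact. There are disjoint compact regions $\mathcal Z^1,\dots,\mathcal Z^K\subset\mathcal Z$ and distinct $\theta^1,\dots,\theta^K\in\Theta$ such that $m(x;\theta^k,\eta_0)=0$ whenever $z\in\mathcal Z^k$.*

ANNR also use three unnumbered conditions. Square-integrability of the instrument and identification from each leaf inside a region appear in their Section 3.1.[^1] Continuity is invoked at the end of their proof of Theorem 1. As in that proof, $V>0$ is a fixed constant.

**CONDITION I.** *$P\|w\|^2<\infty$. For each $k$ and each box $L\subseteq\mathcal Z^k$ with $P(L)\ge V/2$, the map $Q(L,\cdot)$ is continuous on $\Theta$ and vanishes only at $\theta^k$.*

We assume no uniformity in $L$, and no continuity of $m(x;\cdot,\eta_0)$.

[^1]: They motivate identification by a rank condition. A rank condition alone is local, so we take their identification statement as the hypothesis.

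### 3.2 Leaves and labels

ANNR print the leaf-size condition as $\kappa=O(n/V)$, which excludes no tree. The restriction used in their proof, and in their Assumptions 4 and 5, is $P(L)\ge V/2$. We call a random box $\widehat L$ **large** if either of the following holds with probability tending to one:

- $P(\widehat L)\ge V/2$;
- $\widehat L$ contains at least a fraction $V$ of a specified subsample.

The second alternative covers every valid tree whose minimum leaf size $\kappa$ is at least that fraction of the subsample.

The analysis in their Section 4 concerns leaves contained in $\mathcal Z^k$. We ask for less, and say that $\widehat L$ **has label $k$** if
$$P(\widehat L\setminus\mathcal Z^k)=o_p(1).\tag{3.2}$$
Section 5.1 treats the other possible reading, in which a label means only that the leaf is not null.

## 4 Consistency for Classification Trees

The next assumption limits the complexity of the moment function.

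**ASSUMPTION 2.** *$\|m(x;\theta,\eta_0)\|\le\bar m<\infty$ for all $x$ and $\theta$. For each coordinate $m_l$, the subgraphs $\{(x,t):t\le m_l(x;\theta,\eta_0)\}$, $\theta\in\Theta$, have polynomial discrimination: they cut at most $aN^b$ subsets from any $N$ points, for fixed $a$ and $b$.*[^2]

[^2]: Pollard (1984) uses the region between the function and zero. Under that convention, round toward zero instead of down in Lemma 1.

The first stage enters only through its uniform error.

**ASSUMPTION 3.** *For some deterministic $r_n\to\infty$,*
$$\Delta_n:=\sup_{x,\theta}\|m(x;\theta,\widehat\eta)-m(x;\theta,\eta_0)\|=o_p(r_n^{-1}).$$

We first show that searching over boxes and parameters does not distort the sample moment.

**LEMMA 1.** *Let Assumption 2 hold and $P\|w\|^2<\infty$. There is a constant $C$ such that, for $n\ge2$, any random box $\widehat L$, and any random $\widehat\theta\in\Theta$,*
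$$E\big\|(\mathbb P_n-P)g_{\widehat L,\widehat\theta}\big\|\le C\sqrt{\log n/n}.$$

**Proof:**
Each coordinate of $g_{L,\theta}$ is a finite sum of scalar terms of the same form, so we may take $w$ and $m$ to be scalar.

*Count.* Let $f_{L,\theta}=w\,1_L\,\lfloor n\,m(\cdot;\theta,\eta_0)\rfloor/n$. Then $|f_{L,\theta}|\le F:=(\bar m+1)|w|$, and replacing $g$ by $f$ changes the expectation by at most $2P|w|/n$.

Fix any $2n$ points $x_i$. The rounded values of $m$ at these points are determined by which of the $O(n^2)$ points $(x_i,j/n)$, for integers $|j|\le n(\bar m+1)$, lie in the subgraph. By Assumption 2 there are polynomially many possibilities. Intervals cut at most $(2n+1)^2$ subsets from $2n$ numbers, so boxes also give polynomially many. Hence, for a constant $c$, the functions $\pm f_{L,\theta}$ have at most $n^c$ distinct restrictions to any $2n$ points.

*Swap.* Let $\widehat f=\pm f_{\widehat L,\widehat\theta}$, with the sign that makes $(\mathbb P_n-P)\widehat f\ge0$. Draw $X_1',\dots,X_n'$ from $P$ and fair signs $\sigma_1,\dots,\sigma_n$, independently of each other and of everything else. Set $(A_i,B_i)=(X_i,X_i')$ if $\sigma_i=1$, and $(A_i,B_i)=(X_i',X_i)$ otherwise. The law of $(A,B)$ given $\sigma$ is always $P^{2n}$, so $\sigma$ is independent of $(A,B)$. Put
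$$S=\sum_i\big(\widehat f(X_i)-\widehat f(X_i')\big)=\sum_i\sigma_i\big(\widehat f(A_i)-\widehat f(B_i)\big).$$
The first expression gives $ES=n\,E(\mathbb P_n-P)\widehat f$.

Given $(A,B)$, the vector $(\widehat f(A_i)-\widehat f(B_i))_i$ belongs to a fixed list of at most $n^c$ vectors $d$, each with $|d_i|\le F(A_i)+F(B_i)$. Thus $e^{\lambda S}\le\sum_d e^{\lambda\sigma\cdot d}$. For $\lambda>0$, Jensen's inequality and $\cosh u\le e^{u^2/2}$ give
$$e^{\lambda E[S\mid A,B]}\le\sum_d\prod_i\cosh(\lambda d_i)\le n^c\exp\Big(\frac{\lambda^2}{2}\sum_i\big(F(A_i)+F(B_i)\big)^2\Big).$$
Taking logarithms and then expectations yields $\lambda ES\le c\log n+2\lambda^2nPF^2$. Choose $\lambda=\sqrt{\log n/n}$. *Q.E.D.*

We can now prove the consistency theorem.

**THEOREM 1.** *Let Assumptions 1–3 and Condition I hold. Suppose that $\widehat L$ is a large random box with label $k$, and that $\widehat\theta\in\Theta$ satisfies $\widehat M_{\widehat L}(\widehat\theta,\widehat\eta)=o_p(1)$. Then*
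$$\|\widehat\theta-\theta^k\|=o_p(1).$$
*In particular, this holds for any such leaf of an honest $\{\alpha,\kappa\}$-valid tree.*

**Proof:**
Either form of largeness gives $P(\widehat L)\ge V/2$ with probability tending to one. For the second form, apply Lemma 1 with $w=m=1$ to the specified subsample.

*The estimate nearly solves the population equation.* The denominator in (2.1) is at most $n$, so
$$\|\mathbb P_n g_{\widehat L,\widehat\theta}\|\le\|\widehat M_{\widehat L}(\widehat\theta,\widehat\eta)\|+\Delta_n\,\mathbb P_n\|w\|.\tag{4.3}$$
The right side is $o_p(1)$. Lemma 1 and (3.2) then give
$$\|Q(\widehat L,\widehat\theta)\|+P(\widehat L\setminus\mathcal Z^k)=o_p(1).\tag{4.4}$$

*Near-solutions are near $\theta^k$.* Fix $\epsilon>0$. By (4.4), it suffices to show that $\|Q(L,\theta)\|+P(L\setminus\mathcal Z^k)$ is bounded away from zero over all pairs with $P(L)\ge V/2$ and $\|\theta-\theta^k\|\ge\epsilon$.

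Suppose instead that it tends to zero along such pairs $(L_j,\theta_j)$. Pass to a subsequence on which $\theta_j\to\theta$, the interval endpoints converge in $[-\infty,\infty]$, and the finite factors are constant. Let $L$ be the limiting box, taken with open intervals. The endpoints carry no mass, so $1_{L_j}\to1_L$ almost surely. Dominated convergence gives $P(L)\ge V/2$, $P(L\setminus\mathcal Z^k)=0$, and
$$\|Q(L,\theta_j)\|\le\|Q(L_j,\theta_j)\|+\bar m\,P\big(\|w\|\,|1_{L_j}-1_L|\big)\to0.\tag{4.5}$$
The null set $L\setminus\mathcal Z^k$ is relatively open in the support, hence empty. Condition I now gives $Q(L,\theta)=0$ and then $\theta=\theta^k$. This contradicts $\|\theta-\theta^k\|\ge\epsilon$. *Q.E.D.*

The pair $(\widehat L,\widehat\theta)$ may depend on all the data. It may therefore be selected after the labels have been seen, and the tree need not be honest.

The convergence rate follows from (4.3) and ANNR's two local assumptions, which we need only at $\eta_0$. We read them with the instrument included, and as uniform over boxes $L\subseteq\mathcal Z^k$ with $P(L)\ge V/2$.

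**ASSUMPTION 4.** *For each $\delta_n\to0$ there is $D_n=O_p(1)$ such that, whenever $\|\theta-\theta^k\|\le\delta_n$,*
$$r_n\|(\mathbb P_n-P)(g_{L,\theta}-g_{L,\theta^k})\|\le D_n\|\theta-\theta^k\|.$$

**ASSUMPTION 5.** *Near $\theta^k$,*
$$Q(L,\theta)-Q(L,\theta^k)=A_L(\theta-\theta^k)+O(\|\theta-\theta^k\|^2),$$
*where $\|A_Lu\|\ge\underline A\|u\|$ for all $u$ and a fixed $\underline A>0$.*

**THEOREM 2.** *In addition to the hypotheses of Theorem 1, let Assumptions 4 and 5 hold. Suppose that $\widehat L\subseteq\mathcal Z^k$ with probability tending to one and that $\widehat M_{\widehat L}(\widehat\theta,\widehat\eta)=o_p(r_n^{-1})$. Then $r_n\|\widehat\theta-\theta^k\|=o_p(1)$.*

**Proof:**
Let $h=\|\widehat\theta-\theta^k\|$. By Theorem 1, some $\delta_n\to0$ satisfies $\Pr(h\le\delta_n)\to1$. When $\widehat L\subseteq\mathcal Z^k$, Assumption 1 makes $g_{\widehat L,\theta^k}$ identically zero. Hence, with probability tending to one,
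$$\underline A h-O(h^2)\le\|Q(\widehat L,\widehat\theta)\|\le\|\mathbb P_ng_{\widehat L,\widehat\theta}\|+D_nh/r_n.$$
By (4.3), $(\underline A-o_p(1))\,h\le o_p(r_n^{-1})$. *Q.E.D.*

This gives the $O_p(1)$ conclusion of ANNR's Theorem 2 without their Assumption 6.

## 5 Extensions

### 5.1 Labels assigned by the null rule

ANNR motivate the null label by the premise that the moment condition has no solution on a leaf contained in no region. If that premise holds for the instrumented moment, (3.2) becomes a conclusion.

**THEOREM 3.** *Let Assumptions 1–3 and Condition I hold. Suppose that, for every box with $P(L)\ge V/2$, the map $Q(L,\cdot)$ is continuous and has no zero unless $L$ lies in some region. If $\widehat L$ is large and $\widehat M_{\widehat L}(\widehat\theta,\widehat\eta)=o_p(1)$, then*
$$\min_k\big\{\|\widehat\theta-\theta^k\|+P(\widehat L\setminus\mathcal Z^k)\big\}=o_p(1).$$

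**Proof:**
As before, $Q(\widehat L,\widehat\theta)=o_p(1)$. Suppose that $P(L_j)\ge V/2$ and $Q(L_j,\theta_j)\to0$ while the displayed minimum stays above $\epsilon$. Extract a limit $(L,\theta)$ as in Theorem 1. By (4.5) and continuity, $Q(L,\theta)=0$. Hence $L\subseteq\mathcal Z^k$ for some $k$, and $\theta=\theta^k$. The $k$th term of the minimum then tends to zero along the subsequence, a contradiction. *Q.E.D.*

If $\underline M_n\to0$ and $\kappa$ is at least a fraction $V$ of the subsample, we may apply Theorem 3 to the worst non-null leaf. The conclusion then holds for all non-null leaves simultaneously.

### 5.2 Dominated moment functions

ANNR's model gives $Y$ a conditional density. If $\rho$ also has an integrable envelope, honesty lets us omit even the count. The argument is in the spirit of Scheffé (1947).

**THEOREM 4.** *Suppose that $Y$ has a conditional density $f(y\mid x)$, and that $\sup_\theta\|\rho(y,\theta)\|\le R(y)$ with $E[\|w(X)\|R(Y)]<\infty$. If $\widehat L$ is a leaf of a partition independent of the fitting subsample, Theorem 1 holds without Assumption 2.*

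**Proof:**
Take $w$ and $\rho$ to be scalar and put $h_y(x)=w(x)f(y\mid x)$. For a fixed box $L$, Fubini's theorem gives
$$\sup_\theta|(\mathbb P_n-P)g_{L,\theta}|\le\int R(y)\,|(\mathbb P_n-P)(h_y1_L)|\,dy.$$
Truncate $h_y$ at $n^{1/4}$ and bound the variance of the truncated part. This shows that $E|(\mathbb P_n-P)(h_y1_L)|$ is at most
$$e_n(y)=\min\Big\{2P|h_y|,\ n^{-1/4}+2P\big(|h_y|\mathbf 1\{|h_y|>n^{1/4}\}\big)\Big\},$$
which does not depend on $L$. Since $\int R(y)P|h_y|\,dy=E[|w(X)|R(Y)]<\infty$, dominated convergence gives $\int R\,e_n\to0$.

Now condition on the partition and sum over its leaves of probability at least $V/2$, of which there are at most $2/V$. This yields $(\mathbb P_n-P)g_{\widehat L,\widehat\theta}=o_p(1)$, which replaces Lemma 1 in deriving (4.4). In (4.5), replace $\bar m$ by $E[R(Y)\mid X]$ inside the expectation. *Q.E.D.*

## 6 Two Counterexamples

We show that neither condition of Section 3.2 can be removed. In both examples $X=(Z,U)$ is uniform on $(0,1)^2$, $\Theta=[-1,2]$, $w=1$, and the first stage is known. Both subsamples have size $n$.

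In each example the subgraphs are nested and $m$ is affine in $\theta$. The slope of $Q(L,\cdot)$ is $P(L)$ in the first and $P(L)/2$ in the second. Assumptions 1–5 and Condition I hold with $r_n=n^{1/3}$, where Assumption 4 follows from Lemma 1 applied to indicators. Both trees satisfy the printed condition $\kappa=O(n/V)$.

### 6.1 A mixed leaf

Let $Y\mid X\sim N(\mathbf 1\{Z>1/2\},1)$ and $\rho(y,\theta)=\theta-y$. Take $\mathcal Z^1=[0.1,0.4]$ and $\mathcal Z^2=[0.6,0.9]$, so that $\theta^1=0$ and $\theta^2=1$.

If $\kappa>n/2$, the only valid tree is the stump. Its moment equation has an exact root, so it receives a label. That root converges to $1/2$, which is neither parameter. A non-null label alone therefore does not imply consistency.

### 6.2 A small leaf

Let $K=1$, $\mathcal Z^1=[0.1,0.9]$, and $\theta^1=0$. Let $Y_1$ and $Y_2$ be conditionally independent normal variables with unit variance and means $\mathbf 1\{U>1/2\}$ and $0$. Set $\rho(y,\theta)=\theta y_1-y_2$, so that $m(x;\theta,\eta_0)=\theta\,\mathbf 1\{u>1/2\}$.

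Split at sample medians until each leaf holds one splitting observation. This tree is honest and $\{1/3,1\}$-valid. Its middle leaf is a spacing between consecutive order statistics, and it lies in $\mathcal Z^1$ with probability tending to one. By exchangeability, it contains exactly one fitting observation with probability
$$\binom{2n-2}{n-1}\Big/\binom{2n}{n}\ge\frac14.$$
Half the time that observation has $U\le1/2$, and then $\widehat\theta=1$ is an exact root. Some lower bound on leaf size is therefore necessary.

## 7 Conclusion

Under ANNR's boundedness, complexity, first-stage, continuity, and identification conditions, the estimate in a large leaf that lies asymptotically in one region is consistent. The proof needs only a polynomial count, one exponential moment, and compactness. Their local assumptions give the rate for leaves contained in a region. We have not addressed whether a particular splitting rule finds such leaves, nor their extensions to infinite-dimensional parameters and shrinking leaves.
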